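# Minimax-Optimal Multinomial Logistic Bandits in Nearly Linear Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multinomial logistic bandits (MLogB) with $K+1$ outcomes and $d$-dimensional actions. Standard algorithms store a $Kd\times Kd$ Hessian, and their sketched variants keep $\sqrt T$ regret guarantees only when this Hessian is nearly low-rank. We show that neither the Hessian nor a low-rank sketch is needed when the action sets are i.i.d. For an arbitrary unknown distribution over sets of at most $N$ actions, our algorithm ProbE-MLogB keeps $\tilde O(Kd)$ numbers between rounds and spends $\tilde O(Kd)$ time per candidate action. Up to logarithms, this is the cost of acting greedily with the true parameter. Its expected regret is $O\big(S\sqrt{\min\{K,S^2\}\,dT\log(NKdT)}\big)$ plus a term polylogarithmic in $T$, where $S$ bounds the Frobenius norm of the parameter. No spectral-decay, eigenvalue or diversity condition is used. For fixed $S$, the leading term has no polynomial dependence on $K$, and it matches, up to a logarithm, a lower bound valid for all algorithms. For linear bandits, the same method gives regret $O(S\sqrt{dT\log(NdT)})$ with $\tilde O(d)$ stored numbers. The main tool is a near-optimal exploration design that is described by logarithmically many vectors and learned by stochastic gradient descent (SGD) on artificial noise.

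## 1 Introduction

In MLogB (Amani and Thrampoulidis, 2021), a learner receives a set $\mathcal A_t\subset\mathbb R^d$ in round $t$ and plays some $x_t\in\mathcal A_t$. It then observes outcome $k\in\{0,\dots,K\}$ with probability $\sigma_k(W_*x_t)$, where $W_*\in\mathbb R^{K\times d}$ is unknown and

$$\sigma_k(z)=\frac{\exp(z_k)}{\sum_{j=0}^K\exp(z_j)},\qquad z_0:=0 .$$

Outcome $k$ pays a known reward $r_k$, with $r_0=0$. Write $\sigma=(\sigma_1,\dots,\sigma_K)$ and $R(x)=r^\top\sigma(W_*x)$. Performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}R(x)-R(x_t)\Big).$$

OFUL-MLogB (Zhang and Sugiyama, 2023) has regret $\tilde O(Kd\sqrt T)$ and needs $K^2d^2$ space. He, Zhang, Yang and Zhang (2026) replace its Hessian by a rank-$m$ sketch. Their algorithm, EOFD-MLogB, has cost linear in $d$ and regret $\tilde O(\Delta_T(Kd\ln\Delta_T+m)\sqrt T)$. The factor $\Delta_T$ is at least the $(m+1)$-th eigenvalue of the accumulated Hessian divided by the regularizer. On full-rank data it can grow linearly in $T$, and the guarantee is then vacuous. He et al. leave the control of $\Delta_T$ as future work. The underlying question is whether optimal regret is possible at a cost linear in the dimension, whatever the spectrum.

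We prove that it is, provided the action sets are i.i.d. This covers every fixed finite action set and every stochastic context distribution with boundedly many actions, however ill-conditioned. The leading term of the regret also improves on the known bounds for MLogB algorithms with unrestricted computation. In the table, $S$ is constant and logarithms, including $\log N$, are omitted.

| Algorithm | Action sets | Leading regret | Time per round | Space |
|---|---|---|---|---|
| OFUL-MLogB | arbitrary | $Kd\sqrt T$ | $NK^3d^2+K^3d^3$ | $K^2d^2$ |
| Boudart et al. (2025) | fixed | $d\sqrt{KT}$ | at least $K^2d^2$ | $K^2d^2$ |
| EOFD-MLogB | arbitrary | $\Delta_T(Kd\ln\Delta_T+m)\sqrt T$ | $NK(dm+Km+K^2)+Kd(m+K)^2$ | $Kd(m+K)$ |
| **Theorem 2** | i.i.d. | $\sqrt{dT}$ | $NKd$ | $Kd+N$ |
| **Theorem 3** (lower bound) | i.i.d. | $\sqrt{dT}$ | any | any |

**Notations.** Matrices in $\mathbb R^{K\times d}$ are identified with vectors in $\mathbb R^{Kd}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\|u\|_Z^2=u^\top Zu$ and

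$$G(z)=\nabla\sigma(z)=\mathrm{diag}(\sigma(z))-\sigma(z)\sigma(z)^\top,\qquad H(W,x)=G(Wx)\otimes xx^\top .$$

Thus $\|V\|_{H(W,x)}=\|Vx\|_{G(Wx)}$. The vector $y_t\in\{0,1\}^K$ indicates the observed outcome and is zero for outcome $0$. The symbols $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change between lines. Costs count real numbers, arithmetic operations and scalar random draws.

## 2 Related Work

### 2.1 Multinomial Logistic Bandits

Lee, Yun and Jun (2024) obtain a leading term $\tilde O(d\sqrt{KT})$ with an intractable algorithm. Boudart, Gaillard and Rudi (2025) reach this rate efficiently on a fixed finite action set, scaled by the standard deviation of the optimal reward. They also state a matching lower bound on the sphere. That statement does not hold $\|W_*\|$ fixed as $K$ grows, whereas our improvement in $K$ concerns the regime $S^2<K$. For $K=1$, variance-dependent rates go back to Abeille, Faury and Calauzènes (2021), and Bae and Lee (2026) obtain $\tilde O(\sqrt{dT})$ regret without context diversity.

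### 2.2 Sketching, Stochastic Gradients and Optimal Design

For linear bandits, fixed-size sketches give regret bounds that depend on the spectral tail (Kuzborskij et al., 2019; Chen et al., 2020). Growing sketches return to quadratic cost on heavy tails (Wen et al., 2024). The clustering method of Yang, Xie and Lian (2026) pays a polynomial in $N$ in the worst case. SGD-TS (Ding et al., 2021) is cheap but needs an eigenvalue condition on the contexts. Regression-oracle reductions (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) can be run with SGD but lose a factor $\sqrt N$.

The closest statistical result is that of Ruan, Yang and Zhou (2021). They introduce distributional optimal design and combine it with phased elimination to obtain near-optimal regret for linear bandits with i.i.d. action sets. We follow their framework. Their design takes $O(d^3\log d)$ parameters, while ours takes $\tilde O(d)$ in the linear case.

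Several other ingredients have earlier sources.

- Our reweighting rule adapts the John-ellipsoid iteration of Cohen, Cousins, Lee and Yang (2019). They treat a fixed set and use Gaussian sketches together with linear-system solves.
- Iterate averaging is due to Ruppert and to Polyak and Juditsky (1992). Bach and Moulines (2013) proved least-squares rates in expectation without strong convexity, and used averaged SGD for Newton steps. Mou et al. (2020) give directional concentration bounds for strictly stable systems.
- Randomly perturbed SGD runs are used for inference by Fang, Xu and Yang (2018).
- Our pilot estimator is a streaming version of the path-following method of Marteau-Ferey, Bach and Rudi (2019).

## 3 A Nearly Linear Algorithm for MLogB

We make two assumptions.

**Assumption 1.** The sets $\mathcal A_t$ are i.i.d. from an unknown distribution, each independent of the past. Each is a nonempty set of at most $N$ vectors of norm at most $1$. Also $r\in[0,1]^K$ and $\|W_*\|\le S$ with $S\ge1$.

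**Assumption 2.** $G(W_*x)\succeq I/\kappa$ for every available action $x$.

The learner knows $N$, $S$, $\kappa$ and $T\ge2$. Assumption 2 only names a constant, since it always holds with $\kappa=(K+1)^2e^{4S}$. Because $\operatorname{tr}G\le1$, we have $\kappa\ge K$. Throughout,

$$L=\lceil\ln(NKdT^2)\rceil,\qquad K_S=\min\{K,S^2\}.$$

### 3.1 Computational Obstacles

**Exploration without a covariance matrix.** Optimal exploration must recognize which actions point in poorly observed directions, and there may be $\Theta(d)$ such directions. A low-rank sketch tries to be accurate for all vectors at once. With i.i.d. sets, it is enough to be accurate for the $N$ actions of a fresh set. Logarithmically many random vectors can do this.

**Confidence intervals without an inverse.** We need SGD to match the error of ridge regression in each given direction. This must hold with high probability, and without any dependence on the smallest eigenvalue or the kurtosis of the actions.

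**Nonlinearity and many outcomes.** The model can be linearized only where the logits are already accurate. On rare action sets they are not, and the algorithm must detect these sets. Moreover, a design for the full Hessian has dimension $Kd$, which would cost a factor $\sqrt K$ in regret.

### 3.2 ProbE-MLogB

#### 3.2.1 Solving and Probing by Averaged SGD

All subroutines use one recursion. Given symmetric matrices $M_t$ and vectors $b_t$ for $t=1,\dots,n$, set

$$\theta_t=\theta_{t-1}-\eta(M_t\theta_{t-1}-b_t),\qquad\bar\theta=\frac1n\sum_{t=0}^{n-1}\theta_t.\tag{1}$$

For an integer $s\ge1$, we use it in two ways.

- **Solve** takes $n=Ls$, $\eta=1/(16L)$ and $\theta_0=0$. It returns $\bar\theta$.
- **Probe** takes $n=s$, $\eta=1$, $M_t=U_tU_t^\top$ and $b_t=U_t\xi_t$ for given matrices $U_t$. Here $\theta_0,\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors drawn by the algorithm. It returns $z=\sqrt s\,\bar\theta$.

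**Lemma 1 (Solve).** Let $(M_t,b_t)$ be i.i.d. with $0\preceq M_t\preceq16I$ and $Z=\mathbb EM_t\succ0$. Put $\theta^\circ=Z^{-1}\mathbb Eb_t$. Suppose that $\|b_t\|\le B$, $\mathbb Eb_tb_t^\top\preceq B^2Z$ and $\|\theta^\circ\|\le B$. Then for each fixed $u$, with probability at least $1-3e^{-L}$,

$$|\langle u,\bar\theta-\theta^\circ\rangle|\le100B\,\|u\|_{Z^{-1}}/\sqrt s .$$

**Lemma 2 (Probe).** Let the $U_t$ be i.i.d. with $U_tU_t^\top\preceq I$, and put $Q=(\mathbb EU_tU_t^\top+I/s)^{-1}$. Then $\mathbb Ezz^\top\preceq4Q$, and

$$\mathbb E|\langle z,u\rangle|^{-1/2}\le2\|u\|_Q^{-1/2}\qquad\text{for all }u\ne0 .$$

A probe therefore behaves like a sample from $\mathcal N(0,Q)$, although $Q$ is never formed.

#### 3.2.2 An Optimal Design from $L$ Probes

Suppose the learner chooses from i.i.d. sets $\mathcal B_t$ of at most $N$ actions. Each pair $(\mathcal B,x)$ with $x\in\mathcal B$ has a matrix $U(\mathcal B,x)$, and we put $M=UU^\top$. For a policy $\pi$, let $\mathbb E_\pi$ denote expectation over a fresh set $\mathcal B$ and $x\sim\pi(\cdot\mid\mathcal B)$, with everything learned so far held fixed.

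> **Algorithm 1: Design** (uses $Ls$ rounds)
>
> 1. Let $\pi^{(1)}(\cdot\mid\mathcal B)$ be uniform on $\mathcal B$.
> 2. For $j=1,\dots,L$, play $\pi^{(j)}$ for $s$ rounds. Run Probe on the matrices $U(\mathcal B_t,x_t)$ and store its output $z_j$. Define
> $$h_j(\mathcal B,x)=1+\|U(\mathcal B,x)^\top z_j\|^2,\qquad\bar h_j(\mathcal B)=\sum_{x\in\mathcal B}\pi^{(j)}(x\mid\mathcal B)\,h_j(\mathcal B,x),$$
> $$\pi^{(j+1)}(x\mid\mathcal B)=\pi^{(j)}(x\mid\mathcal B)\,h_j(\mathcal B,x)/\bar h_j(\mathcal B).$$
> 3. Return $\pi=\frac1L\sum_{j=1}^L\pi^{(j)}$ and $\Lambda(\mathcal B)=\frac{2400}L\sum_{j=1}^L\bar h_j(\mathcal B)$.

Both outputs can be evaluated on any new set from $z_1,\dots,z_L$ alone.

**Lemma 3 (Design).** Suppose that $M\preceq I$ always, and that all the matrices $M(\mathcal B,x)$ have range in one subspace of dimension $q\ge1$.

(a) $\mathbb E\Lambda(\mathcal B)\le12000q$, where the expectation is over the run and a fresh $\mathcal B$.

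(b) For each fixed $\mathcal B$, with probability at least $1-Ne^{-L}$,

$$M(\mathcal B,x)\preceq\Lambda(\mathcal B)\,(\mathbb E_\pi M+I/s)\qquad\text{for all }x\in\mathcal B.\tag{2}$$

We next reduce $q$ from $Kd$ to $O(K_Sd)$. Fix $W$ with $\|W\|\le3S$. Call outcome $k$ *light* if $k=0$ or the $k$-th row of $W$ has norm at most $1$. For $a\in\mathbb R^K$, form $\Pi a\in\mathbb R^{K+1}$ by appending $a_0=0$ and replacing all light coordinates by their average. Define $M^W(x)$ on $\mathbb R^{K\times d}\times\mathbb R^d$ by

$$\|(V,v)\|^2_{M^W(x)}=\operatorname{Var}_{k\sim\sigma(Wx)}\big[(\Pi Vx)_k\big]+\sigma_0(Wx)\langle v,x\rangle^2,$$

where $k$ ranges over $\{0,\dots,K\}$. The right side is a sum of $K+2$ squares of linear forms. This gives a factorization $M^W=U^W(U^W)^\top$ in which both factors can be applied in $O(Kd)$ time.

**Lemma 4 (Merging light outcomes).** The matrices $M^W(x)$ satisfy $M^W(x)\preceq I$ and have range in one subspace of dimension at most $11K_Sd$. For any random action $x'$ and random $\chi\in\{0,1\}$,

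$$M^W(x)\preceq\Lambda\big(\mathbb E[\chi M^W(x')]+I/s\big)\ \Longrightarrow\ H(W,x)\preceq e^4\Lambda\big(\mathbb E[\chi H(W,x')]+I/s\big).$$

#### 3.2.3 Parameter Estimation and Action Elimination

A pilot estimate supplies the point at which we linearize.

> **Algorithm 2: Pilot** (uses $Ls$ rounds of a fixed policy)
>
> Put $\mu_j=15\,(1+\frac1{60S})^{-j}$, $n_j=\lceil C_0S^2Kd/\mu_j\rceil$ and $W^{(0)}=0$.
>
> For $j=0,1,\dots$, as long as $n_0+\dots+n_j\le s$, run Solve on $Ln_j$ fresh samples with
> $$M_t=H(W^{(j)},x_t)+\mu_jI,\qquad b_t=(y_t-\sigma(W^{(j)}x_t))x_t^\top-\mu_jW^{(j)},$$
> and add its output to $W^{(j)}$ to obtain $W^{(j+1)}$.
>
> Ignore any remaining samples. Return the last iterate, projected onto the ball of radius $3S$.

**Lemma 5 (Pilot).** There are absolute constants $C_0$ and $C_1\ge4$ such that the following holds with $\Gamma=C_1S^6Kd$. For any distribution of i.i.d. actions in the unit ball, with probability at least $1-3Kds\,e^{-L}$, the output $\widehat W$ satisfies $\|\widehat W-W_*\|\le2S$ and

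$$\mathbb E_x\|(\widehat W-W_*)x\|^2_{G(Wx)}\le\Gamma/s\qquad\text{for both }W=\widehat W\text{ and }W=W_* .$$

The full algorithm, **Prob**e-based **E**limination, works in epochs. Epoch $m$ has a filter $F_m$ that maps each action set to a nonempty subset.

> **Algorithm 3: ProbE-MLogB** (parameter $\tau\in(0,1/2]$)
>
> Put $\beta=S+\tau\sqrt\Gamma$ and $F_0(\mathcal A)=\mathcal A$. In epoch $m=0,1,\dots$, put $s=2^m$ and play only from $\mathcal B_t=F_m(\mathcal A_t)$. Run five blocks of $Ls$ rounds each, stopping at round $T$.
>
> 1. Run Design with $U(\mathcal B,x)=x$ to obtain $(\pi_1,\Lambda_1)$. Put $\varepsilon(\mathcal B)=3\kappa\Gamma\Lambda_1(\mathcal B)/s$ and $\chi(\mathcal B)=\mathbf 1\{\varepsilon(\mathcal B)\le\tau^2\}$.
> 2. Run Pilot under $\pi_1$ to obtain $W_1$.
> 3. Run Design with $U(\mathcal B,x)=\chi(\mathcal B)U^{W_1}(x)$ to obtain $(\pi_2,\Lambda_2)$.
> 4. Run Pilot under $\pi=(\pi_1+\pi_2)/2$ to obtain $W_2$.
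> 5. Run Solve under $\pi$ to obtain $\Delta$, using
> $$M_t=\chi(\mathcal B_t)H(W_2,x_t)+I/s,\qquad b_t=\chi(\mathcal B_t)(y_t-\sigma(W_2x_t))x_t^\top .$$
>
> Put $\hat v(x)=r^\top G(W_2x)r$ and
> $$\widehat R(x)=r^\top\sigma(W_2x)+r^\top G(W_2x)\Delta x,\qquad\operatorname{rad}(\mathcal B,x)=C_2\beta\sqrt{\hat v(x)\Lambda_2(\mathcal B)/s}+\varepsilon(\mathcal B).$$
> To define $F_{m+1}(\mathcal A)$, let $\mathcal B=F_m(\mathcal A)$. If $\chi(\mathcal B)=0$, keep all of $\mathcal B$. Otherwise keep those $x\in\mathcal B$ for which
> $$\widehat R(x)+\operatorname{rad}(\mathcal B,x)\ge\max_{x'\in\mathcal B}\big(\widehat R(x')-\operatorname{rad}(\mathcal B,x')\big).$$

The indicator $\chi$ certifies that the pilot logits are accurate on the whole set. Uncertified sets are excluded from block 5, so their linearization error cannot affect the estimates for other sets.

**Computational Complexity.** Each epoch leaves $2L$ probes and three $K\times d$ matrices in memory. The algorithm therefore keeps $O(KdL\log T)$ numbers, and it uses $O(N)$ scratch space within a round. Applying one epoch's filter or policy takes $O(NKdL)$ time, and a step of (1) takes $O(Kd)$ time. The worst-case time per round is $O(NKdL\log T)$.

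### 3.3 Regret Analysis

Let $v(x)=r^\top G(W_*x)r$ be the variance of the reward of $x$. We first show that the intervals are valid.

**Theorem 1 (Confidence Intervals).** Let $C_2=806\sqrt2\,e^4$. Consider a completed epoch and condition on all earlier epochs. With probability at least $1-13/T$ over this epoch and a fresh filtered set $\mathcal B$, either $\chi(\mathcal B)=0$ or

$$|\widehat R(x)-R(x)|\le\operatorname{rad}(\mathcal B,x)\quad\text{and}\quad\hat v(x)\le e\,v(x)\qquad\text{for all }x\in\mathcal B .$$

Moreover, $\mathbb E\Lambda_1(\mathcal B)\le Cd$ and $\mathbb E\Lambda_2(\mathcal B)\le CK_Sd$.

The regret bound also adapts to the reward variance. With $R_*(\mathcal A)=\max_{x\in\mathcal A}R(x)$, define

$$\nu(\mathcal A)=\min\Big\{R_*(\mathcal A)(1-R_*(\mathcal A)),\ \max_{x\in\mathcal A}v(x)\Big\},\qquad\nu=\mathbb E\,\nu(\mathcal A)\le\tfrac14 .$$

**Theorem 2 (Multinomial Regret).** Under Assumptions 1 and 2, for every $\tau\in(0,1/2]$,

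$$\mathbb E\,\mathrm{Regret}(T)\le C\,(S+\tau\sqrt\Gamma)\sqrt{K_S\,d\,\nu TL}+C\,\kappa\Gamma dL^2/\tau^2 .$$

In particular, the choice $\tau=S/\sqrt\Gamma$ gives

$$\mathbb E\,\mathrm{Regret}(T)=O\Big(S\sqrt{\min\{K,S^2\}\,d\,\nu TL}+\kappa S^{10}K^2d^3L^2\Big).$$

**Remark 1 (Lower-order term).** As in earlier work, $\kappa$ enters only a term that is polylogarithmic in $T$. A larger $\tau$ shrinks this term. For constant $S$, the choice $\tau=1/2$ gives $\tilde O(d\sqrt{K\nu T}+\kappa Kd^2)$. Both terms are then at most those of OFUL-MLogB, which are $Kd\sqrt T$ and $\kappa K^{3/2}d^2$. For $K=1$ and $r_1=1$, $\nu$ is the expected slope of the logistic function at the optimal action, usually written $1/\kappa_*$.

**Theorem 3 (Lower Bound).** Let $K,d\ge1$, $N\ge2$ and $T\ge Kd^2$. There are a reward vector and an action-set distribution satisfying Assumption 1 with the following property. For every algorithm, some $W_*$ with $\|W_*\|\le1$ gives

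$$\mathbb E\,\mathrm{Regret}(T)\ge\tfrac1{32}\sqrt{dT\min\{d,\lfloor\log_2N\rfloor\}} .$$

Hence, for fixed $S$ and $T\ge\mathrm{poly}(K,d,L)$, the minimax regret is $\tilde\Theta(\sqrt{dT})$ for every $K$, and it is attained at nearly linear cost. If also $(KdT)^{\Omega(1)}\le N\le2^d$, the two bounds agree up to a constant factor.

The linear model needs only blocks 1 and 5, and its bound has no lower-order term.

**Proposition 1 (Linear Regret).** Let the action sets be as in Assumption 1. Suppose the reward $Y_t\in[-1,1]$ is drawn from a distribution that depends only on $x_t$ and has mean $\langle\theta_*,x_t\rangle$, where $\|\theta_*\|\le S$. There is an algorithm with

$$\mathbb E\,\mathrm{Regret}(T)=O\big(S\sqrt{dT\log(NdT)}\big)$$

that keeps $O(dL\log T)$ numbers and takes $O(NdL\log T)$ time per round, with $L$ defined for $K=1$.

## 4 Conclusion

With i.i.d. action sets, linear, logistic and multinomial logistic bandits admit near-minimax regret at nearly the cost of evaluating the model. No assumption on the spectrum is needed. Under a fixed Frobenius bound, the number of outcomes affects only logarithmic factors and the lower-order term.

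Unlike the guarantees of OFUL-MLogB and EOFD-MLogB, ours do not cover adversarially chosen action sets. We also require the sets to be listed explicitly. The absolute constants and the powers of $S$ are large and have not been optimized, and we make no empirical claims.

## References

- Abeille, Faury and Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS.
- Amani and Thrampoulidis (2021). UCB-based algorithms for multinomial logistic regression bandits. NeurIPS.
- Bach (2010). Self-concordant analysis for logistic regression. Electronic Journal of Statistics.
- Bach and Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS.
- Bae and Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Boudart, Gaillard and Rudi (2025). Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306.
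- Chen, Luo, Zhang, Yu and Lian (2020). Efficient and robust high-dimensional linear contextual bandits. IJCAI.
- Cohen, Cousins, Lee and Yang (2019). A near-optimal algorithm for approximating the John ellipsoid. COLT.
- Ding, Hsieh and Sharpnack (2021). An efficient algorithm for generalized linear bandit: Online stochastic gradient descent and Thompson sampling. AISTATS.
- Fang, Xu and Yang (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. JMLR.
- Foster and Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML.
- Freedman (1975). On tail probabilities for martingales. Annals of Probability.
- He, Zhang, Yang and Zhang (2026). Efficient multinomial logistic bandit via frequent directions. arXiv:2606.11968.
- Kuzborskij, Cella and Cesa-Bianchi (2019). Efficient linear bandits through matrix sketching. AISTATS.
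- Lee, Yun and Jun (2024). Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. AISTATS.
- Marteau-Ferey, Bach and Rudi (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. NeurIPS.
- Mou, Li, Wainwright, Bartlett and Jordan (2020). On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. arXiv:2004.04719.
- Polyak and Juditsky (1992). Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization.
- Ruan, Yang and Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. STOC; arXiv:2007.01980.
- Simchi-Levi and Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research.
- Wen, Yin, Zhang, Zhao, Zhang and Wei (2024). Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching. arXiv:2410.10258.
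- Yang, Xie and Lian (2026). Coordinate basis linear bandits with sublinear regret over low-rank clusters. arXiv:2611.25424.
- Zhang and Sugiyama (2023). Online (multinomial) logistic bandit: Improved regret and constant computation cost. NeurIPS.

## Appendix A: Properties of Averaged SGD and Algorithm 1

Assume $0\preceq\eta M_t\preceq I$ in (1), and fix $u\ne0$. Define a sequence backward in time by

$$w_n=0,\qquad w_{t-1}=(I-\eta M_t)w_t+u/n .$$

Each $w_t$ depends only on $M_{t+1},\dots,M_n$. Summing the recursion gives

$$u=w_0+\eta\sum_{t=1}^nM_tw_t.\tag{3}$$

For any $\theta^\circ$, put $\zeta_t=b_t-M_t\theta^\circ$. Then $\theta_t-\theta^\circ=(I-\eta M_t)(\theta_{t-1}-\theta^\circ)+\eta\zeta_t$, so

$$\langle w_{t-1},\theta_{t-1}-\theta^\circ\rangle=\langle w_t,\theta_t-\theta^\circ\rangle-\eta\langle w_t,\zeta_t\rangle+\tfrac1n\langle u,\theta_{t-1}-\theta^\circ\rangle .$$

Summing over $t$ yields

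$$\langle u,\bar\theta-\theta^\circ\rangle=\langle w_0,\theta_0-\theta^\circ\rangle+\eta\sum_{t=1}^n\langle w_t,\zeta_t\rangle.\tag{4}$$

Finally, $(I-\eta M_t)^2\preceq I-\eta M_t$ gives $\|w_{t-1}-u/n\|^2\le\|w_t\|^2-\eta\|w_t\|^2_{M_t}$. Expanding the left side and summing over $t>k$, we get

$$\mathcal E_k:=\|w_k\|^2+\eta\sum_{t>k}\|w_t\|^2_{M_t}\le\frac2n\sum_{t=k}^{n-1}\langle u,w_t\rangle.\tag{5}$$

**Proof of Lemma 1.** Put $\ell=\|u\|^2_{Z^{-1}}$ and $\omega^2=16\ell/(\eta n)=256\ell/s$. Let $\tilde w_t=w_t\mathbf 1\{\|w_t\|\le\omega\}$. We reveal the samples in the order $t=n,n-1,\dots,1$, which makes $w_t$ predictable.

*Step 1: bounding the backward sequence.* The variable $X_t=\|\tilde w_t\|^2_{M_t}/(16\omega^2)$ lies in $[0,1]$. Its conditional mean is $\bar X_t=\|\tilde w_t\|_Z^2/(16\omega^2)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t>k}(\bar X_t/2-X_t)$ is a supermartingale as $k$ decreases. By Ville's inequality, with probability at least $1-e^{-L}$,

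$$\sum_{t>k}\|\tilde w_t\|_Z^2\le2\sum_{t>k}\|\tilde w_t\|^2_{M_t}+\frac{2\omega^2}\eta\qquad\text{for all }k.\tag{6}$$

On this event we show $\mathcal E_k\le\omega^2$ by downward induction, starting from $\mathcal E_n=0$. If the claim holds for all $t>k$, then $\tilde w_t=w_t$ for those $t$. By (6) and $Z\preceq16I\preceq I/\eta$,

$$\sum_{t\ge k}\|w_t\|_Z^2\le\frac2\eta(\mathcal E_k+\omega^2).$$

By (5) and Cauchy–Schwarz,

$$\mathcal E_k^2\le\frac{4\ell}n\sum_{t\ge k}\|w_t\|_Z^2\le\frac{\omega^2}2(\mathcal E_k+\omega^2),$$

which forces $\mathcal E_k\le\omega^2$. So on the event (6), all $\|w_t\|\le\omega$ and $\sum_t\|w_t\|_Z^2\le4\omega^2/\eta$.

*Step 2: the noise.* We have $\mathbb E\zeta_t=0$ and $\|\zeta_t\|\le17B$. For fixed $w$,

$$\mathbb E\langle w,M_t\theta^\circ\rangle^2\le\mathbb E\big[\|w\|^2_{M_t}\|\theta^\circ\|^2_{M_t}\big]\le16B^2\|w\|_Z^2,$$

and hence $\mathbb E\langle w,\zeta_t\rangle^2\le25B^2\|w\|_Z^2$.

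We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $c$, then with probability at most $2e^{-L}$ their sum exceeds $\sqrt{2VL}+2cL/3$ in absolute value while their predictable variation is at most $V$.

Apply it to $\eta\langle\tilde w_t,\zeta_t\rangle$ with $c=17\eta B\omega$ and $V=100\eta B^2\omega^2$. The threshold is $(\sqrt{12.5}+17/24)B\omega\le5B\omega$. By (4), with probability at least $1-3e^{-L}$,

$$|\langle u,\bar\theta-\theta^\circ\rangle|\le6B\omega=96B\sqrt{\ell/s}.\qquad\blacksquare$$

**Proof of Lemma 2.** Take $\theta^\circ=0$ in (4). Given the $U_t$, the variable $\langle u,z\rangle$ is centered Gaussian with variance $s\mathcal E_0$.

Let $\Sigma=\mathbb EM_t$. By independence, $\mathbb Ew_t=\frac1s\sum_{i=0}^{s-t-1}(I-\Sigma)^iu$. For $\lambda\in[0,1]$ and $k\le s$,

$$\sum_{i<k}(1-\lambda)^i\le\min\{s,1/\lambda\}\le\frac2{\lambda+1/s}.$$

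So (5) gives $\mathbb E[s\mathcal E_0]\le4\|u\|_Q^2$, which is the first claim.

For the second claim, take the inner product of (3) with $Qu$ and apply Cauchy–Schwarz:

$$\|u\|_Q^4\le\Big(\|Qu\|^2+\sum_t\|Qu\|^2_{M_t}\Big)\mathcal E_0 .$$

The bracket has expectation $s\|u\|_Q^2$. Hence $\mathbb E[(s\mathcal E_0)^{-1}]\le\|u\|_Q^{-2}$, and Jensen's inequality gives $\mathbb E[(s\mathcal E_0)^{-1/4}]\le\|u\|_Q^{-1/2}$. A standard Gaussian $\xi$ has $\mathbb E|\xi|^{-1/2}\approx1.72<2$, and the claim follows. $\blacksquare$

**Proof of Lemma 3.** Put $\Sigma_j=\mathbb E_{\pi^{(j)}}M$ and $Q_j=(\Sigma_j+I/s)^{-1}$. Both are determined before stage $j$. Given the earlier stages, the matrices fed to Probe in stage $j$ are i.i.d.

(a) By Lemma 2,

$$\mathbb E\bar h_j(\mathcal B)=1+\mathbb E\|z_j\|^2_{\Sigma_j}\le1+4\,\mathbb E\operatorname{tr}(Q_j\Sigma_j)\le5q .$$

(b) Fix $x\in\mathcal B$ with $U=U(\mathcal B,x)\ne0$, and drop the arguments $(\mathcal B,x)$. Let $\ell_j$ be the top eigenvalue of $U^\top Q_jU$, with unit eigenvector $a_j$. Then $M/\ell_j\preceq\Sigma_j+I/s$. Average over $j$ and bound the harmonic mean by the geometric mean to get

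$$M\preceq\Big(\prod_j\ell_j\Big)^{1/L}(\mathbb E_\pi M+I/s).$$

The vector $Ua_j$ is determined before stage $j$. It satisfies $\|Ua_j\|^2_{Q_j}=\ell_j$ and $h_j\ge\langle z_j,Ua_j\rangle^2$. By Lemma 2, the conditional expectation of $(\ell_j/h_j)^{1/4}$ is at most $2$. Markov's inequality then gives, with probability at least $1-e^{-L}$,

$$\prod_j\ell_j\le(2e)^{4L}\prod_jh_j .$$

The update rule gives $\prod_j(h_j/\bar h_j)=|\mathcal B|\,\pi^{(L+1)}(x\mid\mathcal B)\le N\le e^L$. Therefore

$$\Big(\prod_j\ell_j\Big)^{1/L}\le16e^5\Big(\prod_j\bar h_j\Big)^{1/L}\le\Lambda(\mathcal B).$$

A union bound over $x\in\mathcal B$ finishes the proof. $\blacksquare$

## Appendix B: Proofs for Section 3

### B.1 Preliminary

With the convention $a_0=0$,

$$\|a\|^2_{G(z)}=\min_c\sum_{k=0}^K\sigma_k(z)(a_k-c)^2\le\|a\|^2.\tag{7}$$

Parts (a)–(c) below are standard self-concordance estimates (Bach, 2010).

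**Lemma 6.** Let $z'=z+a$ and $J=\langle\sigma(z')-\sigma(z),a\rangle$.

(a) $\sigma_k(z')\le e^{2\|a\|}\sigma_k(z)$ for all $k$, and $G(z')\preceq e^{2\|a\|}G(z)$.

(b) If $\|a\|\le1/2$, then $\rho=\sigma(z')-\sigma(z)-G(z)a$ satisfies $|\langle b,\rho\rangle|\le2\|a\|\,\|a\|_{G(z)}\|b\|_{G(z)}$ for all $b$.

(c) $\max\{\|a\|^2_{G(z)},\|a\|^2_{G(z')}\}\le(1+2\|a\|)J$.

(d) If the outcome is drawn from $\sigma(z')$, then $\mathbb E\langle b,y-\sigma(z)\rangle^2\le2\|b\|^2_{G(z)}+J\|b\|^2$.

*Proof.* Part (a) follows from the definition of $\sigma$ and from (7).

For (b), write $\rho=\int_0^1(G(z+ta)-G(z))a\,dt$. By (a), applied in both directions, $G(z+ta)-G(z)$ lies between $\pm4t\|a\|G(z)$. Integrating gives the claim.

For (c), $J=\int_0^1\|a\|^2_{G(z+ta)}dt$ and $\int_0^1e^{-2t\|a\|}dt\ge1/(1+2\|a\|)$. Apply (a) from either endpoint.

For (d), put $p_k=\sigma_k(z)$, $p'_k=\sigma_k(z')$ and $\bar b=\langle b,\sigma(z)\rangle$. The left side equals $\sum_{k=0}^Kp'_k(b_k-\bar b)^2$. Now use $p'_k\le2p_k+2(\sqrt{p'_k}-\sqrt{p_k})^2$, the bound $(b_k-\bar b)^2\le2\|b\|^2$, and

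$$J=\sum_{k=0}^K(p'_k-p_k)\ln\frac{p'_k}{p_k}\ge4\sum_{k=0}^K\big(\sqrt{p'_k}-\sqrt{p_k}\big)^2 .$$

The last inequality follows from $\ln t\ge2(t-1)/(t+1)$ for $t\ge1$. $\blacksquare$

### B.2 Proofs of the Theorems

**Proof of Theorem 1.** The bounds on $\mathbb E\Lambda_1$ and $\mathbb E\Lambda_2$ follow from Lemmas 3(a) and 4. A completed epoch has $s\le T/2$.

Call a set *regular* if (2) holds at it for both designs. For each design, Lemma 3(b) shows that the probability mass of the sets violating (2) has expectation at most $T^{-2}$. By Markov's inequality, this mass is at most $1/T$ with probability at least $1-1/T$. Each pilot fails with probability at most $3/T$. So with probability at least $1-8/T$ over blocks 1–4:

- both pilots satisfy the conclusion of Lemma 5;
- irregular sets have mass at most $2/T\le1/s$.

Condition on such a realization. Put $D_i=W_*-W_i$, $H_i(x)=H(W_i,x)$ and $Z=\mathbb E_\pi[\chi H_2]+I/s$.

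*Step 1: the certificate is correct.* Let $\mathcal B$ be regular and $x\in\mathcal B$. Apply (2) for the first design to each row of $D_i$. With Assumption 2, Lemma 5 and $\pi\ge\pi_1/2$, we get

$$\|D_ix\|^2\le\Lambda_1(\mathcal B)\Big(\mathbb E_{\pi_1}\|D_ix'\|^2+\frac{\|D_i\|^2}s\Big)\le\Lambda_1(\mathcal B)\frac{2\kappa\Gamma+4S^2}s\le\varepsilon(\mathcal B).\tag{8}$$

If also $\chi(\mathcal B)=1$, then $\|D_ix\|\le\tau\le1/2$ for $i=1,2$. Lemma 6(a) then gives $\hat v(x)\le e\,v(x)$ and $e^{-2}H_2(x)\preceq H_1(x)\preceq e^2H_2(x)$.

*Step 2: the design controls the Hessian.* Splitting into regular and irregular sets gives

$$\mathbb E_{\pi_2}[\chi H_1]+I/s\preceq e^2\,\mathbb E_{\pi_2}[\chi H_2]+2I/s\preceq2e^2Z .$$

Combine this with (2) for the second design and with Lemma 4. For regular $\mathcal B$ with $\chi(\mathcal B)=1$,

$$H_2(x)\preceq2e^8\Lambda_2(\mathcal B)\,Z\qquad\text{for all }x\in\mathcal B.\tag{9}$$

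*Step 3: the bias is small.* Put $\rho(x)=\sigma(W_*x)-\sigma(W_2x)-G(W_2x)D_2x$. It always satisfies $\|\rho(x)\|\le4S$. The target of block 5 is $\Delta^\circ=Z^{-1}\mathbb Eb_t$, and

$$Z(\Delta^\circ-D_2)=-D_2/s+\mathbb E_\pi[\chi\,\rho(x)x^\top].$$

Take the inner product with any $V$ such that $\|V\|_Z=1$, so that $\|V\|\le\sqrt s$. The first term contributes at most $2S/\sqrt s$. Irregular sets contribute at most $4S/\sqrt s$. By Lemma 6(b), Cauchy–Schwarz and Lemma 5, regular sets contribute at most

$$2\tau\,\mathbb E_\pi\big[\chi\,\|D_2x\|_{G(W_2x)}\|Vx\|_{G(W_2x)}\big]\le2\tau\sqrt{\Gamma/s}.$$

Therefore

$$\|\Delta^\circ-D_2\|_Z\le6\beta/\sqrt s,\qquad\|\Delta^\circ\|\le2S+6\beta\le8\beta.\tag{10}$$

*Step 4: the noise is small.* We have $\|b_t\|\le\sqrt2$. On regular sets with $\chi=1$, Lemma 6(a) gives $\sigma_k(W_*x)\le e\,\sigma_k(W_2x)$ for all $k$. So the conditional second moment of $b_t$ on such sets is at most $eH_2(x)$. Irregular sets add at most $2I/s$. Thus $\mathbb Eb_tb_t^\top\preceq3Z$, and Lemma 1 applies with $B=8\beta$.

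Now draw the fresh set $\mathcal B$. It is regular with probability at least $1-2/T$, and it is independent of block 5. Suppose it is regular with $\chi(\mathcal B)=1$. For $x\in\mathcal B$, put $u_x=G(W_2x)rx^\top$. Cauchy–Schwarz gives $\langle u_x,V\rangle^2\le\hat v(x)\|V\|^2_{H_2(x)}$ for all $V$. By (9),

$$\|u_x\|^2_{Z^{-1}}\le2e^8\hat v(x)\Lambda_2(\mathcal B).$$

By Lemma 1 and (10), with probability at least $1-3Ne^{-L}\ge1-3/T$, every $x\in\mathcal B$ satisfies

$$|\langle u_x,\Delta-D_2\rangle|\le806\beta\|u_x\|_{Z^{-1}}/\sqrt s\le C_2\beta\sqrt{\hat v(x)\Lambda_2(\mathcal B)/s}.$$

Finally, $R(x)-\widehat R(x)=\langle u_x,D_2-\Delta\rangle+r^\top\rho(x)$. Since $\hat v(x)\le1/4$, Lemma 6(b) and (8) give $|r^\top\rho(x)|\le\|D_2x\|^2\le\varepsilon(\mathcal B)$. The failure probabilities sum to at most $13/T$. $\blacksquare$

**Proof of Theorem 2.** Let $\mathcal A$ be an action set drawn independently of the whole run, and let $x_*$ be optimal in it. Put

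$$\mathrm{gap}_m=R(x_*)-\min_{x\in F_m(\mathcal A)}R(x),\qquad\gamma_m=\mathbb E\,\mathrm{gap}_m .$$

Each round of epoch $m$ has expected regret at most $\gamma_m$. Let $m_*$ be the last epoch that starts. If $m_*=0$, the regret is at most $5L$ and we are done. Otherwise $2^{m_*}\le T/L$.

Fix $m<m_*$. With probability at least $1-13(m+1)/T$, the conclusion of Theorem 1 holds at $F_i(\mathcal A)$ in every epoch $i\le m$. Work on this event and let $\mathcal B=F_m(\mathcal A)$. Valid intervals never eliminate $x_*$, so $x_*\in\mathcal B$. There are two cases.

- If $\chi(\mathcal B)=0$, then $\mathrm{gap}_{m+1}\le1\le\varepsilon(\mathcal B)/\tau^2$.
- If $\chi(\mathcal B)=1$, the elimination rule gives $\mathrm{gap}_{m+1}\le4\max_{x\in\mathcal B}\operatorname{rad}(\mathcal B,x)$.

Rewards lie in $[0,1]$, so $v(x)\le R(x)(1-R(x))$. It follows that $v(x)\le\nu(\mathcal A)+\mathrm{gap}_m$ for all $x\in\mathcal B$. Since $4\le\tau^{-2}$, in both cases

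$$\mathrm{gap}_{m+1}\le C\beta\sqrt{(\nu(\mathcal A)+\mathrm{gap}_m)\,\Lambda_2(\mathcal B)\,2^{-m}}+\varepsilon(\mathcal B)/\tau^2 .$$

Take expectations and use Cauchy–Schwarz and Theorem 1:

$$\gamma_{m+1}\le C\beta\sqrt{(\nu+\gamma_m)K_Sd\,2^{-m}}+\frac{C\kappa\Gamma d}{\tau^22^m}+\frac{13(m+1)}T .$$

Put $a_m=2^m\gamma_m$. By the AM–GM inequality, $C\beta\sqrt{K_Sd\,a_m}\le a_m/2+C^2\beta^2K_Sd/2$. Also $\beta^2\le\Gamma$ and $K_S\le\kappa$. Hence

$$a_{m+1}\le\frac{a_m}2+C\beta\sqrt{\nu K_Sd\,2^m}+\frac{C\kappa\Gamma d}{\tau^2}+\frac{26(m+1)2^m}T .$$

Sum over $m<m_*$, using $a_0\le1$, $2^{m_*}\le T/L$ and $m_*\le L$:

$$\sum_{m\le m_*}a_m\le C\beta\sqrt{\nu K_SdT/L}+C\kappa\Gamma dL/\tau^2 .$$

The expected regret is at most $5L\sum_{m\le m_*}a_m$, which proves the theorem. $\blacksquare$

**Proof of Theorem 3.** We use the standard hypercube argument of Assouad. Put $j=\min\{d,\lfloor\log_2N\rfloor\}$ and $d'=j\lfloor d/j\rfloor\ge d/2$. Split the first $d'$ coordinates into groups of size $j$. In each round, choose a group uniformly at random. The action set consists of all vectors with entries $\pm1/\sqrt j$ on that group and zero elsewhere.

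Let $h=\lfloor(K+1)/2\rfloor$. Set $r_k=1$ for $1\le k\le h$ and $r_k=0$ otherwise. Put $\delta=\sqrt{d'/T}$ and draw $\theta$ uniformly from $\{\pm\delta\}^{d'}\times\{0\}^{d-d'}$. The first $h$ rows of $W_*$ equal $\theta$, and the others are zero. Then $\|W_*\|^2=hd'^2/T\le1$.

The reward is Bernoulli with logit $\langle\theta,x\rangle+\ln\frac h{K+1-h}\in[-1-\ln2,\,1]$. Given the reward, the outcome carries no further information about $\theta$. The logistic function has slope at least $1/8$ on this interval. So each active coordinate where $x_t$ and $\theta$ differ in sign costs at least $\delta/(4\sqrt j)$.

Flipping one sign of $\theta$ changes the logit by $2\delta/\sqrt j$ in rounds where its group is active. Such a round contributes at most $\delta^2/(2j)$ to the KL divergence, and it occurs with probability $j/d'$. The two laws of the history therefore have KL divergence at most $T\delta^2/(2d')=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

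The active group is independent of the history. So, averaged over $\theta$, each active sign is wrong with probability at least $1/4$. The average regret is at least

$$T\cdot\frac j4\cdot\frac\delta{4\sqrt j}=\frac{\sqrt{jd'T}}{16}\ge\frac{\sqrt{jdT}}{32}.\qquad\blacksquare$$

**Proof of Proposition 1.** Use the epochs and elimination rule of Algorithm 3, with $\chi\equiv1$ and two blocks. The first block runs Design with $U=x$ and returns $(\pi,\Lambda)$. The second runs Solve under $\pi$ with $M_t=x_tx_t^\top+I/s$ and $b_t=Y_tx_t$.

Put $\Sigma=\mathbb E_\pi xx^\top$, so that $Z=\Sigma+I/s$ and $\theta^\circ=Z^{-1}\Sigma\theta_*$. Then $\|\theta^\circ\|\le S$, $\|\theta^\circ-\theta_*\|_Z\le S/\sqrt s$ and $\mathbb Eb_tb_t^\top\preceq Z$. Apply Lemma 1 with $B=S$, together with Lemma 3. For a fresh $\mathcal B$, with probability at least $1-4/T$,

$$|\langle x,\bar\theta-\theta_*\rangle|\le101S\sqrt{\Lambda(\mathcal B)/s}\qquad\text{for all }x\in\mathcal B .$$

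Use $\langle x,\bar\theta\rangle$ as the estimate and the right side as the radius. The argument for Theorem 2 gives $\gamma_{m+1}\le CS\sqrt{d\,2^{-m}}+C(m+1)/T$. Summing over epochs bounds the regret by $CS\sqrt{dTL}+CL$. The regret is also at most $2T$, and $\min\{L,T\}\le\sqrt{LT}$. $\blacksquare$

### B.3 Useful Lemmas

**Proof of Lemma 4.** Since $\Pi$ is a contraction, $M^W(x)\preceq I$. Let $h$ be the number of outcomes that are not light. Then $h\le\min\{K,9S^2\}$, and $\Pi$ has rank at most $h+1$. Every $M^W(x)$ vanishes on the subspace $\{(V,0):\Pi V=0\}$, whose codimension is at most $(h+2)d\le11K_Sd$.

Regard $a\in\mathbb R^K$ as a vector in $\mathbb R^{K+1}$ with $a_0=0$, and put $Pa=a-\Pi a$. Fix $x$, write $\sigma_k=\sigma_k(Wx)$, and let $\operatorname{Var}$ denote variance under these probabilities. Define

$$\Psi_x(a)=\operatorname{Var}(\Pi a)+\sigma_0\|Pa\|^2 .$$

For light $k$ we have $\sigma_k/\sigma_0\in[e^{-1},e]$. Let $\tilde\sigma_k=\sigma_0$ for light $k$ and $\tilde\sigma_k=\sigma_k$ otherwise. On $\mathbb R^{K+1}$, put $\Phi(a)=\min_c\sum_k\tilde\sigma_k(a_k-c)^2$. Then $e^{-1}\operatorname{Var}\le\Phi\le e\operatorname{Var}$. Because $\tilde\sigma$ is constant on the light outcomes, $\Phi(a)=\Phi(\Pi a)+\sigma_0\|Pa\|^2$. Consequently,

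$$e^{-2}\|a\|^2_{G(Wx)}\le\Psi_x(a)\le e^2\|a\|^2_{G(Wx)}.\tag{11}$$

Apply the hypothesis to $(V,0)$, and to $(0,v)$ for each row $v$ of $PV$. Adding these inequalities and using $\|PV\|\le\|V\|$ gives

$$\Psi_x(Vx)\le\Lambda\big(\mathbb E[\chi\Psi_{x'}(Vx')]+2\|V\|^2/s\big).$$

Applying (11) on both sides proves the lemma. $\blacksquare$

**Proof of Lemma 5.** Take $C_0=(5\cdot10^5)^2$ and $C_1=610\,C_0$. Define

$$g(W)=\mathbb E[(\sigma(Wx)-\sigma(W_*x))x^\top],\qquad\bar H(W)=\mathbb EH(W,x),\qquad\bar J(W)=\langle g(W),W-W_*\rangle .$$

Call $(W,\mu)$ *centered* if

$$\|g(W)+\mu W\|_{(\bar H(W)+\mu I)^{-1}}\le\sqrt\mu/10 .$$

The pair $(0,15)$ is centered because $\|g(0)\|\le\sqrt2$.

*Step 1: centered points are accurate.* Let $(W,\mu)$ be centered, and put $D=W-W_*$ and $\bar J=\bar J(W)$. Lemma 6(c) gives $\|D\|^2_{\bar H(W)}\le(1+2\|D\|)\bar J$. Hence

$$\bar J+\mu\|D\|^2-\mu S\|D\|\le\langle g(W)+\mu W,D\rangle\le\frac{\sqrt\mu}{10}\Big(\sqrt{(1+2\|D\|)\bar J}+\sqrt\mu\|D\|\Big).$$

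By the AM–GM inequality, $\bar J/(2\mu)+\|D\|^2\le1.11S\|D\|+0.005$. This implies

$$\|W-W_*\|\le2S,\qquad\bar J(W)\le\mu S^2.\tag{12}$$

*Step 2: each step stays centered.* Suppose $(W,\mu)=(W^{(j)},\mu_j)$ is centered. In the call to Solve, $Z=\bar H(W)+\mu I$ and the target is $\Delta^\circ=-Z^{-1}(g(W)+\mu W)$. So $\|\Delta^\circ\|_Z\le\sqrt\mu/10$ and $\|\Delta^\circ\|\le1/10$. Also $M_t\preceq16I$ and $\|b_t\|\le\sqrt2+45S$. By Lemma 6(d) and (12), every $V$ satisfies

$$\mathbb E\langle V,(y-\sigma(Wx))x^\top\rangle^2\le2\|V\|^2_{\bar H(W)}+\mu S^2\|V\|^2\le2S^2\|V\|_Z^2 .$$

Moreover, $|\langle V,\mu W\rangle|\le12S\|V\|_Z$. Lemma 1 therefore applies with $B=50S$ and $s=n_j$.

Apply it to the $Kd$ columns of $Z^{1/2}$. With probability at least $1-3Kd\,e^{-L}$, the output $\Delta$ satisfies

$$\|\Delta-\Delta^\circ\|_Z\le5000S\sqrt{Kd/n_j}\le\sqrt\mu/100 .$$

In that case $\|\Delta\|_Z\le0.11\sqrt\mu$ and $\|\Delta\|\le0.11$. For $W^+=W+\Delta$,

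$$g(W^+)+\mu W^+=Z(\Delta-\Delta^\circ)+\mathbb E[\rho\,x^\top],$$

where $\rho$ is the remainder in Lemma 6(b) for $z=Wx$ and $a=\Delta x$. That lemma and Cauchy–Schwarz give $\|\mathbb E[\rho\,x^\top]\|_{Z^{-1}}\le2\|\Delta\|\,\|\Delta\|_Z$. So

$$\|g(W^+)+\mu W^+\|_{Z^{-1}}\le0.0342\sqrt\mu .$$

Put $\mu^+=\mu_{j+1}$ and $Z^+=\bar H(W^+)+\mu^+I$. Lemma 6(a) gives $Z^+\succeq0.8Z$. We also have $\mu-\mu^+=\mu^+/(60S)$ and $\|W^+\|\le3.11S$. Therefore

$$\|g(W^+)+\mu^+W^+\|_{(Z^+)^{-1}}\le\Big(0.0342\sqrt{\tfrac{61}{48}}+\tfrac{3.11}{60}\Big)\sqrt{\mu^+}<\sqrt{\mu^+}/10,$$

and $(W^+,\mu^+)$ is centered.

*Step 3: the last iterate.* There are at most $s$ steps, so all iterates are centered with probability at least $1-3Kds\,e^{-L}$. The algorithm returns $W^{(j)}$ for the first $j$ with $n_0+\dots+n_j>s$. By (12), the projection does not change it. Summing the geometric series gives

$$s<\sum_{i\le j}\frac{2C_0S^2Kd}{\mu_i}\le\frac{122\,C_0S^3Kd}{\mu_j}.$$

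By Lemma 6(c) and (12), both expectations in the lemma are at most $(1+4S)\mu_jS^2\le\Gamma/s$. $\blacksquare$
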